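\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qedbox}{\ \rule{0.5em}{0.5em}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\qedbox\medskip}

\begin{document}

\title{\textbf{Least Favourable Distributions for Spacing Estimators of Entropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the Dirichlet process spacing estimator can fall below the entropy, and which distribution is the worst. When the windows are wrapped around the ends of the sample, the worst distribution is exactly the Cauchy, for every sample size and every window size. It minimizes the bias, and it maximizes every exponential moment of the shortfall from the oracle estimator. This follows from a new sharp multilinear Hardy--Littlewood--Sobolev inequality for order statistics. When the windows are truncated, as in the original estimator, the smallest possible bias lies $\kappa m/N+O(1/N)$ below the bias at the uniform distribution, where $\kappa\approx0.03805$ is an explicit integral. No smoothness or tail conditions on the density are needed, except that statements about bias require finite entropy.

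\vspace{9pt}\noindent\textsc{Keywords:} Cauchy distribution, Dirichlet process, Entropy, FKG inequality, Hardy--Littlewood--Sobolev inequality, Spacings.
\end{abstract}

\section{Introduction}

The entropy of a distribution $G$ with density $g$, due to Shannon (1948), is
\[
H(G)=-\int_{-\infty}^{\infty}g(x)\log g(x)\,dx .
\]
We call it finite when the integral converges absolutely. Let $Y_{(1)}<\cdots<Y_{(N)}$ be the order statistics of a sample from $G$, and let $m<N/2$ be a positive integer. A spacing estimator of $H(G)$ has the form
\begin{equation}
\frac1N\sum_{i=1}^N\log\frac{Y_{(i+m)}-Y_{(i-m)}}{c_i},\label{spacing}
\end{equation}
where indices below $1$ are read as $1$ and indices above $N$ as $N$. With this truncation, the $i$th window spans
\[
k_i=\min(i+m,N)-\max(i-m,1)
\]
gaps. Vasicek (1976) took $c_i=2m/N$, and Ebrahimi, Pflughoeft and Soofi (1994) took $c_i=k_i/N$. Al-Labadi, Patel, Vakiloroayaei and Wan (2019) obtained a Bayesian version, $H_{m,N,a}$, by letting $c_i$ be the mass that a finite Dirichlet process gives to the window.

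The errors of such estimators are usually studied at one distribution or within a smoothness class. Wieczorkowski and Grzegorzewski (1999) remove the bias at the uniform distribution, and van Es (1992) gives limit theorems under regularity conditions. For nearest neighbour estimators, Berrett, Samworth and Yuan (2019) prove, over smooth classes, asymptotic equivalence to the \emph{oracle estimator}
\[
L_N=-\frac1N\sum_{i=1}^N\log g(Y_i).
\]
Without such conditions overestimation cannot be controlled. A density carried by a fine comb of intervals can have very low entropy and still produce samples that look uniform; see Donoho (1988) on this kind of one-sidedness. Our question concerns the other side. \emph{Over all densities, how far can a spacing estimator fall below the entropy, and which density is least favourable?} We have not found this question in the literature.

The answer depends on how the windows are treated at the ends of the sample. For windows that wrap around, we find the exact answer for all $N$. It rests on a conformally invariant inequality, Theorem \ref{hls}. The closest earlier results are the sharp Hardy--Littlewood--Sobolev inequality of Lieb (1983), its logarithmic limit (Carlen and Loss, 1992; Beckner, 1993), and its multilinear form (Beckner, 1995; 2013, Theorem 15). In those results, and in the rearrangement inequalities of Brascamp, Lieb and Luttinger (1974) and Burchard and Hajaiej (2006), the variables that interact are fixed in advance. In a spacing statistic they are selected by rank, so the interacting pairs change when a point is moved. We show that two-point rearrangement (Baernstein and Taylor, 1976) still works, by an application of the FKG inequality. The extremals are then identified through their invariance under inversions, following an idea of Frank and Lieb (2010).

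For the truncated windows of (\ref{spacing}) we determine the smallest possible bias up to $O(1/N)$. The argument starts from Jensen's inequality in quantile coordinates, as does the proof of the logarithmic inequality by Calvez and Carrillo (2012). It leads to doubly stochastic band matrices of large entropy, which Schwartz and Vontobel (2017) used to bound permanents. We construct the matrices we need from the lattice of Kac and van Moerbeke (1975).

Section 2 states the results, and Section 3 draws a consequence for the concentration parameter. Section 4 gives an example and Section 5 concludes. The Appendix contains the proofs.

\subsection{Dirichlet weights}

Let $(J_1,\ldots,J_N)\sim\mathrm{Dirichlet}(a/N,\ldots,a/N)$ be independent of the sample. Then $\sum_iJ_i\delta_{Y_{(i)}}$ is the approximation of Ishwaran and Zarepour (2002) to the Dirichlet process with concentration $a$ and base measure $G$. The statistic $H_{m,N,a}$ is (\ref{spacing}) with $c_i$ equal to the sum of the $J_j$ over $\max(i-m,1)<j\le\min(i+m,N)$. Thus $c_i\sim\mathrm{Beta}(ak_i/N,\,a-ak_i/N)$.

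The case $a=N$ has a second reading. If the $Y_i$ are data, the Dirichlet process posterior tends, as the prior mass tends to zero, to $\sum_iJ_i\delta_{Y_{(i)}}$ with $\mathrm{Dirichlet}(1,\ldots,1)$ weights. This is the Bayesian bootstrap of Rubin (1981). Averaging over the weights then gives a posterior mean, and $G$ is the sampling distribution.

\section{Least Favourable Distributions}

\subsection{Wrapped windows}

In this subsection $a=N\ge2$ and indices are read modulo $N$. For a lag $k$, put $\tilde c_i=J_{i+1}+\cdots+J_{i+k}$ and
\[
\widetilde H_{k,N}=\frac1N\sum_{i=1}^N\log\frac{|Y_{(i+k)}-Y_{(i)}|}{\pi^{-1}\sin(\pi\tilde c_i)} .
\]
The lags $k$ and $N-k$ give the same statistic, so we assume $1\le k\le N/2$. The estimator is the posterior mean
\[
\widehat H_{k,N}=\frac1N\sum_{i=1}^N\log|Y_{(i+k)}-Y_{(i)}|-E\log\frac{\sin(\pi\tilde c_1)}{\pi},\qquad \tilde c_1\sim\mathrm{Beta}(k,N-k).
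\]
For $k=2m$ it differs from the posterior mean of $H_{m,N,N}$ only in the $2m$ boundary terms and in an additive constant. Note that $\widetilde H_{k,N}-\widehat H_{k,N}$ depends on the weights alone. The main result says that this posterior fluctuation controls the shortfall from the oracle, whatever the density.

\begin{theorem}\label{main}
For every density $g$ and every $\lambda>0$,
\begin{equation}
E\exp\{\lambda N(L_N-\widehat H_{k,N})\}\le E\exp\{\lambda N(\widetilde H_{k,N}-\widehat H_{k,N})\}.\label{mgf}
\end{equation}
The right side is finite if and only if $\lambda<1-1/N$. In that range, equality holds if and only if $g$ is a Cauchy density, with any location and scale. For such $g$, the variables $L_N-\widehat H_{k,N}$ and $\widetilde H_{k,N}-\widehat H_{k,N}$ have the same distribution.
\end{theorem}

\begin{corollary}\label{tail}
For every density $g$ and every $t>0$,
\[
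P\big(\widehat H_{k,N}\le L_N-t\big)\le\exp\Big\{-\min\Big(\frac{Nkt^2}{300},\frac{Nt}{30}\Big)\Big\}.
\]
If $H(G)$ is finite, then $E[\widehat H_{k,N}]\ge H(G)$, with equality when $G$ is Cauchy.
\end{corollary}

Hence the shortfall $(L_N-\widehat H_{k,N})^+$ is $O_p((Nk)^{-1/2})$ uniformly over all densities. It is negligible on the scale $N^{-1/2}$ as soon as $k\to\infty$.

Theorem \ref{main} is the single-lag case of the following inequality.

\begin{theorem}\label{hls}
Let $\omega_k\ge0$, $1\le k\le N/2$, have sum $1$, and let $0<\lambda<1-1/N$. Define
\[
K(x)=\prod_k\prod_{i=1}^N|x_{(i+k)}-x_{(i)}|^{-\omega_k},\qquad
\mathcal I(g)=\int_{\mathbb R^N}K(x)^\lambda\prod_{i=1}^Ng(x_i)^{1-\lambda}\,dx,
\]
and let $g_0(x)=1/\{\pi(1+x^2)\}$. Then $\mathcal I(g)\le\mathcal I(g_0)<\infty$ for every density $g$, with equality if and only if $g$ is a Cauchy density.
\end{theorem}

For $N=2$ this is Lieb's inequality on the line. The weights for which $K=\prod_{i<j}|x_i-x_j|^{-2/(N-1)}$ give the one-dimensional case of Beckner (2013, Theorem 15). For $N\ge4$, the other weights appear to give new inequalities. These include every single lag.

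\subsection{Truncated windows}

We return to the original statistic, with any $a>0$. Write $B_{m,N,a}(G)=E[H_{m,N,a}]-H(G)$ for its bias. At a uniform distribution the bias is
\begin{equation}
B^0_{m,N,a}=\frac1N\sum_{i=1}^N\big\{\psi(k_i)-\psi(N+1)-\psi(ak_i/N)+\psi(a)\big\},\label{unif}
\end{equation}
where $\psi$ is the digamma function. The uniform distribution is not least favourable. It has to be modified near each end by the following profile.

\begin{lemma}\label{profile}
There is a positive continuous function $q$ on $[0,\infty)$ such that
\begin{equation}
q(u)\int_{(u-1)^+}^{u+1}q(v)\,dv=2,\qquad u\ge0,\label{band}
\end{equation}
$q(u)=1+O(e^{-cu})$ for some $c>0$, and
\begin{equation}
\int_0^\infty\log q(u)\,du=-\frac1{2\pi}\int_0^\pi\cos(2\theta)\log\sin\big(\theta+\tfrac12\sin2\theta\big)\,d\theta .\label{logq}
\end{equation}
\end{lemma}

\begin{theorem}\label{trunc}
Let
\[
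\kappa=2\log2-2-\frac2\pi\int_0^\pi\cos(2\theta)\log\sin\big(\theta+\tfrac12\sin2\theta\big)\,d\theta\approx0.03805 .
\]
Fix $0<\gamma<1$. Uniformly in $a>0$ and in $2\le m\le N^\gamma$ with $m<N/2$,
\[
\inf_GB_{m,N,a}(G)=B^0_{m,N,a}-\kappa\,\frac mN+O\Big(\frac1N\Big),
\]
where the infimum is over all $G$ of finite entropy. It is attained to within $O(1/N)$ by the distribution whose quantile function has derivative
\begin{equation}
p(v)=q(Tv)\,q(T(1-v)),\qquad T=(N+1)/m.\label{worst}
\end{equation}
\end{theorem}

Changing the $c_i$ in (\ref{spacing}) shifts the bias by a quantity free of $G$. So Theorem \ref{trunc} also holds for the estimators of Vasicek and of Ebrahimi, Pflughoeft and Soofi, with their own bias at the uniform distribution in place of $B^0_{m,N,a}$.

\section{The Choice of $a$}

A small concentration parameter pushes $H_{m,N,a}$ upwards. If $m\to\infty$, $m/N\to0$ and $am/N\to\tau\in(0,\infty)$, then (\ref{unif}) tends to $\log(2\tau)-\psi(2\tau)>0$. In particular, Lemma 2 of Al-Labadi et al.\ (2019) needs the further condition $am/N\to\infty$. We do not use that lemma.

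For the window size adopted by those authors, this upward effect and the boundary effect of Theorem \ref{trunc} have the same order when $a$ is proportional to $N$.

\begin{corollary}\label{threshold}
If $m=\lfloor\sqrt N+0.5\rfloor$ and $a/N\to\alpha\in(0,\infty)$, then
\[
\sqrt N\,\inf_GB_{m,N,a}(G)\longrightarrow\frac14\Big(\frac1\alpha-1\Big)-\kappa .
\]
\end{corollary}

The critical ratio is therefore $\alpha^*=1/(1+4\kappa)\approx0.868$. If $\alpha<\alpha^*$ and $N$ is large, $H_{m,N,a}$ has positive bias for every base measure. If $\alpha>\alpha^*$, which includes the Bayesian bootstrap, the bias is negative for some $G$.

\section{Example}

The smallest sample size not covered by the inequalities of Lieb and Beckner is $N=4$. For $k=2$ we have $E\cos(2\pi j\tilde c_1)=-3/(\pi j)^2$, and the Fourier series of $\log\sin$ gives
\[
\widehat H_{2,4}=\tfrac12\log\big\{(Y_{(3)}-Y_{(1)})(Y_{(4)}-Y_{(2)})\big\}+C_0,\qquad C_0=\log(2\pi)-\frac{3\zeta(3)}{\pi^2}.
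\]
The bias is $C_0-13/12\approx0.389$ for uniform data. It is $C_0+\log(3/2)+\psi(1)-1\approx0.301$ for exponential data, and $0$ for Cauchy data. By Corollary \ref{tail}, $C_0$ is the smallest constant for which no density gives a negative bias.

\section{Conclusion}

Underestimation by spacing estimators can be controlled sharply over all densities. With wrapped windows, the Cauchy family is least favourable at every sample size, and the sharp constants are moments of the Dirichlet weights. With truncated windows, a correction made at the uniform distribution falls short by $\kappa m/N+O(1/N)$. Since $\kappa$ is small, the remainder may dominate unless $m$ is large. We have not determined the exact least favourable distribution for truncated windows at fixed $N$, nor an analogue of (\ref{mgf}) for them.

\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\setcounter{equation}{0}

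\section{Proofs}

\subsection{Two-point rearrangement}

Call $W:\{-1,1\}^n\to[0,\infty)$ \emph{ferromagnetic} if $W(-\epsilon)=W(\epsilon)$ and
\[
W(\epsilon\vee\epsilon')\,W(\epsilon\wedge\epsilon')\ge W(\epsilon)\,W(\epsilon')\quad\text{for all }\epsilon,\epsilon'.
\]
For positive $W$, the displayed condition holds if and only if all mixed second differences of $\log W$ are nonnegative. Products of ferromagnetic functions are ferromagnetic. So are $\mathbf 1\{\epsilon_i=\epsilon_j\}$ and $1+\beta\epsilon_i\epsilon_j$ for $0\le\beta\le1$.

The FKG inequality (Fortuin, Kasteleyn and Ginibre, 1971) states that increasing functions are nonnegatively correlated under any weight satisfying the displayed condition. Under an even weight each coordinate has mean zero. Hence
\begin{equation}
\sum_\epsilon\epsilon_i\epsilon_jW(\epsilon)\ge0\quad\text{for ferromagnetic }W.\label{fkg}
\end{equation}

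\begin{lemma}\label{ferro}
Let $x_1,\ldots,x_N$ be distinct and positive. Then $w(\epsilon)=K(\epsilon_1x_1,\ldots,\epsilon_Nx_N)^\lambda$ is ferromagnetic. If no $x_j$ lies between $x_1$ and $x_2$, then $w(\epsilon)/(1+\delta\epsilon_1\epsilon_2)$ is ferromagnetic for some $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
Evenness is clear. Take two points at distance $d$, and let $0<\eta<d$. Under the measure $(t-s)^{-2}ds\,dt$, the intervals $(s,t)$ longer than $\eta$ that contain exactly one of the two points have total mass
\[
\int_\eta^\infty2\min(d,l)\,l^{-2}\,dl=2\log(d/\eta)+2 .
\]
An interval containing $\nu$ of $N$ distinct points $y_1,\ldots,y_N$ contains a block of $\nu$ consecutive ranks. It therefore separates $y_{(i)}$ from $y_{(i+k)}$ for exactly $2\phi_k(\nu)$ values of $i$ modulo $N$, where $\phi_k(\nu)=\min(\nu,k,N-\nu)$. So, for $\eta$ smaller than all the distances,
\begin{equation}
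-\log K(y)=N(\log\eta-1)+\sum_k\omega_k\iint_{t-s>\eta}\phi_k\big(\nu(s,t)\big)\frac{ds\,dt}{(t-s)^2},\label{crofton}
\end{equation}
where $\nu(s,t)$ counts the points in $(s,t)$.

Apply this to $y_i=\epsilon_ix_i$, with $\eta$ smaller than all distances among the points $\pm x_i$. If $s+t\ge0$, then $-x_i\in(s,t)$ implies $x_i\in(s,t)$. Hence $\nu(s,t)$ is a constant plus the number of $i$ in a fixed set with $\epsilon_i=1$. If $s+t<0$, the same holds with $\epsilon_i=-1$. Since $\phi_k$ is concave, in both cases every mixed second difference of $\phi_k(\nu(s,t))$ in $\epsilon$ is nonpositive. This proves the first claim.

For the second, it suffices to show that the mixed difference of $\log w$ in $(\epsilon_1,\epsilon_2)$ is strictly positive for each choice of the other signs. Suppose $x_1<x_2$, and pick $k$ with $\omega_k>0$. Each of $y_3,\ldots,y_N$ lies in $(-\infty,-x_2)$, $(-x_1,x_1)$ or $(x_2,\infty)$. By evenness we may assume that at least $(N-2)/2\ge k-1$ of them exceed $-x_1$.

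Enlarge the interval $[x_1,x_2]$ so as to take in these points one at a time. This yields a nonempty open set of pairs $(s,t)$, with $-x_1<s<x_1$ and $t>x_2$, for which the interval contains exactly $k-1$ of $y_3,\ldots,y_N$. On this set the mixed difference of $\phi_k(\nu(s,t))$ is $\phi_k(k+1)-2\phi_k(k)+\phi_k(k-1)\le-1$.
\end{proof}

Let $S$ be a half-line and $\sigma$ the reflection in its endpoint. For a measurable $g\ge0$, define $g^S=\max(g,g\circ\sigma)$ on $S$ and $g^S=\min(g,g\circ\sigma)$ off $S$. Then $\int g^S=\int g$.

\begin{lemma}\label{polar}
We have $\mathcal I(g)\le\mathcal I(g^S)$. If the two sides are finite and equal, then either $g\ge g\circ\sigma$ a.e.\ on $S$ or $g\le g\circ\sigma$ a.e.\ on $S$.
\end{lemma}

\begin{proof}
We may take $S=(0,\infty)$. For $x>0$ and $\epsilon=\pm1$, write $g(\epsilon x)^{1-\lambda}=h(x)\{1+\epsilon b(x)\}$, with $h\ge0$, $|b|\le1$, and $b=0$ where $h=0$. Passing to $g^S$ replaces $b$ by $|b|$. With $b_i=b(x_i)$,
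\[
\mathcal I(g)=\int_{S^N}Z_x(b)\prod_ih(x_i)\,dx,\qquad Z_x(b)=\sum_\epsilon w(\epsilon)\prod_i(1+\epsilon_ib_i).
\]
Introduce two further signs $\xi,\zeta$, a version of the ghost spin of Griffiths (1967), and put
\[
W(\epsilon,\xi,\zeta)=w(\epsilon)\prod_{b_i\ge0}(1+b_i\epsilon_i\xi)\prod_{b_i<0}(1+|b_i|\epsilon_i\zeta).
\]
This is ferromagnetic by Lemma \ref{ferro}. Since $Z_x$ is even, (\ref{fkg}) gives
\begin{equation}
2Z_x(|b|)-2Z_x(b)=\sum_{\epsilon,\xi,\zeta}\xi\zeta\,W(\epsilon,\xi,\zeta)\ge0,\label{ghost}
\end{equation}
which proves the inequality.

Suppose that $b$ takes each sign on a set of positive measure. Then, for a set of $x\in S^N$ of positive measure, all the $b_i$ are nonzero and both signs occur. For such $x$ we have $\prod h(x_i)>0$, and two neighbouring points carry opposite signs. Label them so that $b_1>0>b_2$.

By Lemma \ref{ferro}, $W$ is a ferromagnetic function times
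\[
(1+b_1\xi\epsilon_1)(1+\delta\epsilon_1\epsilon_2)(1+|b_2|\epsilon_2\zeta).
\]
Expand these three factors using $1+\beta\epsilon\epsilon'=(1-\beta)+2\beta\,\mathbf 1\{\epsilon=\epsilon'\}$. This writes $W$ as a sum of eight ferromagnetic functions, each contributing a nonnegative amount to (\ref{ghost}). The term containing all three indicators is supported on $\xi=\zeta$ and is positive when all signs are $1$. So (\ref{ghost}) is strict, and the two integrals cannot be finite and equal.
\end{proof}

\subsection{Proof of Theorems \ref{hls} and \ref{main}}

\underline{Step 1 (invariance).} A real M\"obius map $\tau$ preserves or reverses the cyclic order of $\mathbb R\cup\{\infty\}$, and $|\tau x-\tau y|=|x-y|\,|\tau'(x)\tau'(y)|^{1/2}$. For each lag, every point occurs twice in the product defining $K$. Hence
\[
K(\tau x_1,\ldots,\tau x_N)=K(x)\prod_i|\tau'(x_i)|^{-1},
\]
and $\mathcal I$ is unchanged when the measure $g\,dx$ is transported by $\tau$. In particular all Cauchy densities give the same value.

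\smallskip
\underline{Step 2 (the Cauchy value).} Let $Y_i=-\cot(\pi U_i)$ with $U_i$ uniform on $(0,1)$. Then
\[
g_0(Y_i)=\frac{\sin^2(\pi U_i)}\pi,\qquad|Y_i-Y_j|=\frac{|\sin\pi(U_i-U_j)|}{\sin(\pi U_i)\sin(\pi U_j)}.
\]
The gaps between the $U_i$ on the circle $\mathbb R/\mathbb Z$, listed starting from $U_1$, are $\mathrm{Dirichlet}(1,\ldots,1)$. Therefore
\begin{equation}
\prod_ig_0(Y_i)\,|Y_{(i+k)}-Y_{(i)}|\overset{d}{=}\prod_i\frac{\sin(\pi\tilde c_i)}\pi.\label{pivot}
\end{equation}

Since $\phi_k\ge\phi_1$, formula (\ref{crofton}) shows that $K$ is largest when $\omega_1=1$. Thus $\mathcal I(g_0)\le E\prod_i\{\pi/\sin(\pi J_i)\}^\lambda$. On the event that $J_N$ is the largest weight, $\sin(\pi J_i)\ge2J_i$ for $i<N$, and
\[
\sin(\pi J_N)\ge2\max_{i<N}J_i\ge2\prod_{i<N}J_i^{1/(N-1)}.
\]
On that event the integrand is at most a constant times $\prod_{i<N}J_i^{-\lambda N/(N-1)}$. By symmetry, $\mathcal I(g_0)<\infty$ for $\lambda<1-1/N$.

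For $\lambda\ge1-1/N$ the integral is infinite. Indeed $K(x)\ge r^{-N}$, where $r=x_{(N)}-x_{(1)}$, and $\int_0^1r^{N-2-\lambda N}dr=\infty$.

\smallskip
\underline{Step 3 (a constrained maximizer).} For $M\ge1$ let
\[
\mathcal G_M=\Big\{g:\ 0\le g\le Mg_0,\ \int g\le1\Big\}.
\]
The functions $F=(g/g_0)^{1-\lambda}$, $g\in\mathcal G_M$, are uniformly bounded. They form a closed convex subset of $L^2(g_0\,dx)$, which is therefore weakly compact. Now $\mathcal I(g)$ is the integral of $\prod_iF(x_i)$ against the integrable function $K^\lambda\prod_ig_0(x_i)^{1-\lambda}$. Approximating that function in $L^1$ by linear combinations of indicators of bounded boxes shows that $\mathcal I$ is weakly continuous in $F$. So $\mathcal I$ has a maximizer $g\ne0$ in $\mathcal G_M$.

\smallskip
\underline{Step 4 (identification).} Let $\mu=g\,dx$. Let $S$ be a closed half-line that contains $0$ and whose endpoint is a median of $\mu$. Then $g^S\le Mg_0^S=Mg_0$, so $g^S\in\mathcal G_M$ and equality holds in Lemma \ref{polar}. The function $g-g\circ\sigma$ has one sign on $S$ and integral zero there. Hence $\mu$ is symmetric about its median.

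The rotations $x\mapsto\tan(\theta+\arctan x)$ preserve $g_0\,dx$, so they carry maximizers to maximizers. Any point can be rotated to $\infty$. We conclude:
\begin{quote}
$(*)$ If two points cut $\mathbb R\cup\{\infty\}$ into arcs of equal mass, then $\mu$ is invariant under the nontrivial M\"obius involution fixing them.
\end{quote}
Property $(*)$ is preserved by affine changes of variable. After such a change, $0$ is a median and $[-1,1]$ carries half the mass. Then $\mu$ is invariant under $x\mapsto-x$ and $x\mapsto1/x$, and hence under $x\mapsto-1/x$.

In the angle $2\arctan x$, the last map is the antipodal map of the circle. So every diameter bisects $\mu$. By $(*)$, $\mu$ is invariant under reflection in every diameter, and is therefore uniform in the angle. Thus $g$ is a Cauchy density multiplied by a constant at most $1$, and $\mathcal I\le\mathcal I(g_0)$ on $\mathcal G_M$.

For an arbitrary density $g$, apply this to $\min(g,Mg_0)$ and let $M\to\infty$. Monotone convergence gives $\mathcal I(g)\le\mathcal I(g_0)$. If equality holds, then $g$ maximizes $\mathcal I$ among all densities, and the same argument shows that it is Cauchy. This proves Theorem \ref{hls}.

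Finally take $\omega_k=1$. The left side of (\ref{mgf}) is then $\mathcal I(g)$ times a positive constant free of $g$. By (\ref{pivot}), $L_N-\widehat H_{k,N}$ is distributed as $\widetilde H_{k,N}-\widehat H_{k,N}$ when $g$ is Cauchy. Theorem \ref{main} follows.\qedbox

\subsection{Proof of Corollary \ref{tail}}

Put $\rho=k/N$. Let $V(c)$ be $-\log\sin(\pi c)$ minus its tangent line at $\rho$. Since $\sum_i\tilde c_i=k$,
\[
N(\widetilde H_{k,N}-\widehat H_{k,N})=\sum_i\{V(\tilde c_i)-EV(\tilde c_i)\}.
\]
Let $\Lambda(c)=k\log(\rho/c)+(N-k)\log\{(1-\rho)/(1-c)\}$, so that $\Lambda(\rho)=\Lambda'(\rho)=0$. We have
\[
V''(c)=\frac{\pi^2}{\sin^2(\pi c)}\le\frac{\pi^2}4\Big\{\frac1{c^2}+\frac1{(1-c)^2}\Big\}\le\frac{\pi^2}{4k}\Lambda''(c),
\]
and hence $0\le V\le\pi^2\Lambda/(4k)$.

Write $\tilde c_1=\Gamma/(\Gamma+\Gamma')$ with independent gamma variables of shapes $k$ and $N-k$. Chernoff's bound for $c\Gamma'-(1-c)\Gamma$, with parameter $(\rho-c)/\{c(1-c)\}$, gives $P(\tilde c_1\le c)\le e^{-\Lambda(c)}$ for $c<\rho$ and $P(\tilde c_1\ge c)\le e^{-\Lambda(c)}$ for $c>\rho$.

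The functions $V_-=V\mathbf 1_{(0,\rho)}$ and $V_+=V\mathbf 1_{(\rho,1)}$ are monotone. By these bounds, each $X=V_\pm(\tilde c_1)$ is stochastically smaller than an exponential variable of mean $\pi^2/(4k)$. So, if $s>0$ and $v=s\pi^2/(4k)\le1/2$,
\[
\log Ee^{s(X-EX)}\le E(e^{sX}-1-sX)\le\frac{v^2}{1-v}\le2v^2 .
\]

Let $r=\lfloor N/k\rfloor\ge2N/(3k)$. The sum over all $N$ windows is the average, over cyclic shifts, of $N/r$ times a sum over $r$ disjoint windows. Dirichlet weights are negatively associated (Joag-Dev and Proschan, 1983). Thus, for nonnegative functions of disjoint sets of weights, all increasing or all decreasing, the mean of the product is at most the product of the means.

Apply Jensen's inequality over the shifts, then the Cauchy--Schwarz inequality to separate $V_+$ from $V_-$, and then negative association, with $s=2\lambda N/r$. For $0<\lambda\le1/15$ we have $v\le3\pi^2\lambda/4\le1/2$, and Theorem \ref{main} gives
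\[
\log E\exp\{\lambda N(L_N-\widehat H_{k,N})\}\le2rv^2\le\frac{3\pi^4}4\frac{\lambda^2N}k\le\frac{75\lambda^2N}k .
\]
Markov's inequality with $\lambda=\min(kt/150,1/15)$ proves the tail bound. Jensen's inequality gives $E(L_N-\widehat H_{k,N})\le75\lambda/k$, and letting $\lambda\to0$ proves the bound on the mean. Equality at the Cauchy follows from (\ref{pivot}).\qedbox

\subsection{Proof of Lemma \ref{profile}}

The function $\Theta(\theta)=\theta+\frac12\sin2\theta$ increases from $0$ to $\pi$ on $[0,\pi]$. For $0\le t\le1$ define an even weight on $[-2,2]$ by
\[
w_t(2\cos\theta)=e^{(1/2-t)\cos2\theta}\sin\Theta(\theta).
\]
Its monic orthogonal polynomials satisfy $\Pi_{n+1}=x\Pi_n-\beta_n(t)\Pi_{n-1}$. Here $\beta_0=0$, $\beta_n=h_n/h_{n-1}$, and $h_n=\int\Pi_n^2w_t$.

\smallskip
\underline{Step 1 (dependence on $t$).} Since $\partial_tw_t=(1-x^2/2)w_t$, orthogonality gives $(\log h_n)'=1-(\beta_n+\beta_{n+1})/2$. We obtain the Kac--van Moerbeke equations
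\begin{equation}
(\log\beta_n)'=\tfrac12(\beta_{n-1}-\beta_{n+1}),\qquad n\ge1.\label{kvm}
\end{equation}

\underline{Step 2 (a shift).} For $x\notin[-2,2]$ write $x=z+1/z$ with $|z|<1$, and let $F(x)=ze^{z^2/2}$. This function is analytic, behaves like $1/x$ at infinity, and extends continuously to each side of the cut. On the upper side $z=e^{-i\theta}$ and $\operatorname{Im}F=-w_0$. By Cauchy's formula, $F$ is the Stieltjes transform of $w_0/\pi$, which is thus a probability density.

By the continued fraction for $F$, the function $(x-1/F)/\beta_1(0)$ is the Stieltjes transform of the probability measure with coefficients $\beta_2(0),\beta_3(0),\ldots$. It is also analytic off the cut and continuous up to it. On the upper side,
\[
\operatorname{Im}(x-1/F)=-w_0/|F|^2=-w_1 .
\]
So that measure is proportional to $w_1\,dx$, and
\begin{equation}
\beta_n(1)=\beta_{n+1}(0),\qquad n\ge1.\label{shift}
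\end{equation}

\underline{Step 3 (large $n$).} The function $\log(w_t/\sin\theta)$ is even, $\pi$-periodic and analytic in a strip independent of $t$. Its Fourier series gives
\[
w_t=\frac{C_t\sin\theta}{|D_t(e^{i\theta})|^2},\qquad D_t(z)=1+d_2z^2+d_4z^4+\cdots,
\]
with real coefficients and
\[
-d_2=\frac1\pi\int_0^\pi\cos(2\theta)\log\frac{w_t(2\cos\theta)}{\sin\theta}\,d\theta .
\]
Both $D_t$ and $1/D_t$ are bounded on a disc of radius $R>1$, uniformly in $t$.

For large $n$, the truncation of $D_t$ at degree $n$ has no zeros in the closed unit disc. Using it in place of $D_t$ changes the weight by a factor $1+O(R^{-n})$. By the Bernstein--Szeg\H{o} formula (Szeg\H{o}, 1975, Theorem 2.6), the monic orthogonal polynomial of degree $n$ for the modified weight is
\[
\widetilde\Pi_n(2\cos\theta)=\sum_{0\le2j\le n}d_{2j}\frac{\sin((n+1-2j)\theta)}{\sin\theta},\qquad d_0=1,
\]
and its squared norm for that weight is $\pi C_t$. Monic orthogonal polynomials minimize the norm, so $h_n=\pi C_t\{1+O(R^{-n})\}$. Hence $\beta_n(t)=1+O(R^{-n})$ uniformly in $t$.

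In $L^2(w_t)$ we also have $\|\widetilde\Pi_n-\Pi_n\|^2=\|\widetilde\Pi_n\|^2-h_n\to0$. The difference has degree at most $n-2$, and its coefficient of $x^{n-2}$ is $d_2+\sum_{j=1}^{n-1}(\beta_j-1)$. Since $h_{n-2}$ is bounded below, this coefficient tends to zero. Thus
\begin{equation}
\sum_{j\ge1}\{\beta_j(t)-1\}=-d_2.\label{sumrule}
\end{equation}

\underline{Step 4 (the profile).} Define $b(n-1+t)=\beta_n(t)$ for $n\ge1$ and $0\le t\le1$. By (\ref{shift}), $b$ is well defined and continuous on $[0,\infty)$. Put
\[
\log q(u)=\sum_{j\ge0}(-1)^j\log b(u+j),\qquad u\ge0,
\]
and set $b=q=0$ on $[-1,0)$. Then $q-1$ decays exponentially and $q(u)q(u+1)=b(u)$. At non-integer $u>0$, differentiating the series by (\ref{kvm}) gives a telescoping sum, so that
\begin{equation}
(\log q)'(u)=\tfrac12\{b(u-1)-b(u)\},\qquad(2/q)'(u)=q(u+1)-q(u-1).\label{ode}
\end{equation}
Hence $2/q(u)-\int_{(u-1)^+}^{u+1}q$ is constant. It vanishes at infinity, which proves (\ref{band}).

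Integration by parts and (\ref{ode}) give
\[
\int_0^\infty\log q=\frac12\int_0^\infty u\{b(u)-b(u-1)\}\,du=\frac14-\frac12\int_0^\infty(b-1).
\]
Integrating (\ref{sumrule}) over $t$ gives
\[
\int_0^\infty(b-1)=\frac1\pi\int_0^\pi\cos(2\theta)\log\frac{\sin\Theta(\theta)}{\sin\theta}\,d\theta .
\]
Since $\int_0^\pi\cos(2\theta)\log\sin\theta\,d\theta=-\pi/2$, formula (\ref{logq}) follows.\qedbox

\subsection{Proof of Theorem \ref{trunc}}

Write $Y_i=Q(U_i)$, where $Q$ is the quantile function of $G$ and the $U_i$ are uniform. With truncated indices, let
\[
I_i=[U_{(i-m)},U_{(i+m)}],\qquad Z_i=\log\frac{Y_{(i+m)}-Y_{(i-m)}}{|I_i|},\qquad\Delta(G)=NH(G)-\sum_iEZ_i .
\]
Since $E\log|I_i|=\psi(k_i)-\psi(N+1)$, we have $B_{m,N,a}(G)=B^0_{m,N,a}-\Delta(G)/N$. We must show that $\sup_G\Delta(G)=\kappa m+O(1)$.

The ranks interior to $I_i$ form the set $A_i=\{j:2\le j\le N-1,\ |j-i|<m\}$, of size $k_i-1$. For $j\in A_i$, let $f_{ij}$ be the conditional density of $U_{(j)}$ given the endpoints of $I_i$. The interior points are conditionally a uniform sample, so $\sum_jf_{ij}=(k_i-1)/|I_i|$ on $I_i$. Hence, almost surely,
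\begin{equation}
(k_i-1)e^{Z_i}=\sum_{j\in A_i}e^{\xi_{ij}},\qquad\xi_{ij}=\log\int f_{ij}\,dQ.\label{mix}
\end{equation}

\underline{Step 1 (a bound for all $G$).} We claim that, for every doubly stochastic $N\times N$ matrix $P$ with $P_{ij}=0$ when $|i-j|\ge m$,
\begin{equation}
\Delta(G)\le\sum_{i,j}P_{ij}\log P_{ij}+\sum_i\log(k_i-1)+11.\label{dual}
\end{equation}
Let $\ell=-\log g\circ Q$ and $\ell_j=E\ell(U_{(j)})$, so that $\sum_j\ell_j=NH(G)$. We have $dQ\ge e^\ell dv$, because $\int_s^te^\ell$ is the Lebesgue measure of the part of $(Q(s),Q(t))$ on which $g>0$. Jensen's inequality then gives $E\xi_{ij}\ge\ell_j$.

The ranks $1$ and $N$ are interior to no window and need a separate argument. Given $U_{(3)}$, the two smallest observations form a sample of size two from the density $g/U_{(3)}$ on $(-\infty,Y_{(3)})$. The logarithmic Hardy--Littlewood--Sobolev inequality, which is Corollary \ref{tail} with $N=2$, says that $E\log|X-X'|\ge H-\log(2\pi)$ for two independent draws from a law of entropy $H$. Therefore
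\[
E\log(Y_{(2)}-Y_{(1)})\ge\tfrac12(\ell_1+\ell_2)+\psi(3)-\psi(N+1)-\log(2\pi).
\]
If $2\in A_i$, then $I_i$ starts at $U_{(1)}$, and $f_{i2}$ is a rescaled $\mathrm{Beta}(1,k_i-1)$ density. It is nonincreasing, so $\xi_{i2}\ge\log(Y_{(2)}-Y_{(1)})+\log f_{i2}(U_{(2)})$. Moreover
\[
E\log f_{i2}(U_{(2)})=\log(k_i-1)-\psi(k_i-1)-1+\psi(N+1)\ge\psi(N+1)-1 .
\]
Since $1+\log(2\pi)-\psi(3)<2$, we get $E\xi_{i2}\ge\frac12(\ell_1+\ell_2)-2$. By symmetry, $E\xi_{i,N-1}\ge\frac12(\ell_{N-1}+\ell_N)-2$.

Form $P^*$ from $P$ by merging column $1$ into column $2$ and column $N$ into column $N-1$. This increases $\sum P_{ij}\log P_{ij}$ by at most $4\log2$. Row $i$ of $P^*$ is a probability vector on $A_i$, so (\ref{mix}) and the concavity of the logarithm give
\[
Z_i+\log(k_i-1)\ge\sum_jP^*_{ij}(\xi_{ij}-\log P^*_{ij}).
\]
Columns $2$ and $N-1$ of $P^*$ have sum $2$, and the columns between them have sum $1$. Thus $\sum P^*_{ij}E\xi_{ij}\ge NH(G)-8$. As $8+4\log2<11$, (\ref{dual}) follows.

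\smallskip
\underline{Step 2 (discretizing the profile).} By (\ref{ode}), $q'$ is Lipschitz apart from a jump at $1$, and $|q'|+|q''|=O(e^{-cu})$ almost everywhere. With $p$ as in (\ref{worst}), set
\[
x_j=p\Big(\frac j{N+1}\Big),\qquad r_i=\frac{x_i}{2m-1}\sum_{1\le j\le N,\ |j-i|<m}x_j .
\]
The $x_j$ lie between two positive absolute constants.

Let $i\le(N+1)/2$ and $u=i/m$. In the sum defining $r_i$ we have $x_j=q(j/m)+O(e^{-cT/2})$. Also
\[
\frac1{2m-1}\sum_{j\ge1,\ |j-i|<m}q(j/m)=\frac12\int_{(u-1)^+}^{u+1}q+O\Big(\frac{e^{-cu}}m\Big).
\]
This is the usual Riemann sum estimate, applied to $q$ if $i\le m$ and to $q-1$ if $i>m$. Since $T\ge N^{1-\gamma}$, we have $e^{-cT/2}=O(1/N)$. By (\ref{band}) and symmetry,
\begin{equation}
\max_i|r_i-1|=O(1/m),\qquad\sum_i|r_i-1|=O(1).\label{rows}
\end{equation}
The total variation of $\log p$ is bounded, so
\begin{equation}
\sum_j\log x_j=N\int_0^1\log p+O(1)=2m\int_0^\infty\log q+O(1).\label{riem}
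\end{equation}
Likewise $\sum_i\log\{(k_i-1)/(2m-1)\}=2m(\log2-1)+O(1)$. By (\ref{logq}),
\[
\Delta_0:=2\sum_j\log x_j+\sum_i\log\frac{k_i-1}{2m-1}=\kappa m+O(1).
\]

\underline{Step 3 (upper bound).} Let $y_i=x_i/\max(1,r_i)$. The symmetric matrix with entries $y_iy_j/(2m-1)$ for $|i-j|<m$, and zero elsewhere, has row sums $1-s_i\le1$. Since $y_iy_j\ge x_ix_j(1-|r_i-1|-|r_j-1|)$, (\ref{rows}) gives $\max s_i=O(1/m)$ and $\sum s_i=O(1)$.

Add $s_i$ to the $i$th diagonal entry. The result is a doubly stochastic matrix $P$ with $P_{ii}=O(1/m)$ and
\[
P_{ij}\le\frac{x_ix_j}{2m-1}\exp\Big\{\mathbf 1\{i=j\}\frac{(2m-1)s_i}{x_i^2}\Big\}.
\]
Hence $\sum P_{ij}\log P_{ij}\le2\sum_j\log x_j-N\log(2m-1)+O(1)$. By (\ref{dual}), $\Delta(G)\le\Delta_0+O(1)$ uniformly in $G$.

\smallskip
\underline{Step 4 (lower bound).} Take $Q'=p$, so that $H(G)=\int_0^1\log p$. Let $e_j=|Ep(U_{(j)})-x_j|$. By (\ref{mix}) and Jensen's inequality,
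\begin{align*}
EZ_i&\le\log\Big\{\frac1{k_i-1}\sum_{j\in A_i}Ep(U_{(j)})\Big\}\\
&\le\log\frac{2m-1}{(k_i-1)x_i}+(r_i-1)+\frac{x_i}{2m-1}\sum_{j\in A_i}e_j .
\end{align*}
Summing, and using (\ref{rows}) and (\ref{riem}), we obtain $\Delta(G)\ge\Delta_0-O(1+\sum_je_j)$.

It remains to bound $\sum_je_j$. The function $p$ is an affine function plus $\int\chi_s\,p''(ds)$, where $\chi_s(v)=(s-v)^+$ for $s\le1/2$ and $\chi_s(v)=(v-s)^+$ for $s>1/2$. The affine part contributes nothing, since $EU_{(j)}=j/(N+1)$.

By convexity, each $E\chi_s(U_{(j)})-\chi_s(j/(N+1))$ is nonnegative. The trapezoidal rule overestimates the integral of a convex function, so the sum of these differences is
\[
N\int_0^1\chi_s-\sum_j\chi_s\Big(\frac j{N+1}\Big)\le\frac{\chi_s(0)+\chi_s(1)}2=\frac{\min(s,1-s)}2 .
\]
Therefore
\[
\sum_je_j\le\int_0^1\min(s,1-s)\,|p''|(ds)=O\Big(\int_0^\infty u\,|q''|(du)+T^2e^{-cT}\Big)=O(1).
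\]
So $\Delta(G)\ge\kappa m-O(1)$ for this $G$, and the proof is complete.\qedbox

\subsection{Proof of Corollary \ref{threshold}}

Insert $\psi(x)=\log x-1/(2x)+O(x^{-2})$ into (\ref{unif}). All the $k_i$ lie between $m$ and $2m$, and all but $2m$ of them equal $2m$. Hence $B^0_{m,N,a}=(N/a-1)/(4m)+O(1/N)$. The result now follows from Theorem \ref{trunc} with $\gamma=2/3$.\qedbox

\end{document}
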